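# Soft Random Sampling with Bounded Memory: A Sharp Occupancy Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft random sampling (SRS) trains on a fresh random subset of $m$ out of $n$ samples in every epoch. It shows every sample after about $(n/m)\ln n$ epochs. We ask how long it takes a learner with only $S$ nats of memory to account for every sample. For $m=o(n)$ and $S\gg\ln n$ the answer is

$$
(1+o(1))\,\frac nm\Big(\ln n+\frac{\pi^2}{6}\cdot\frac nS\Big)\quad\text{epochs}.
$$

First, we prove an entropy inequality that limits certified coverage to about $6S/\pi^2$ samples per pass over the data. Next, we show that the probability of certifying full coverage jumps from $0$ to $1$ at the displayed time. Finally, we show that the same threshold governs high-accuracy least-squares training, even for learners that may err with constant probability. The case $m=1$ gives the exact leading constant for the memory-bounded coupon collector of Raz and Zhan.

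## 1 Introduction

Training on a very large data set is expensive, and a common remedy is to use only part of it in each epoch. Coreset methods choose that part by solving an optimization problem [2, 3]. SRS draws it uniformly at random. Cui et al. [1] found SRS competitive with coreset selection at almost no cost in time or memory. They analyzed it through *coverage*, the number of distinct samples shown, and *occupancy*, the number of epochs needed to reach a given coverage.

Both quantities describe the sampler. A learner that wants to reproduce the full-data solution has a harder job. Some samples arrive many times before others arrive at all, so the learner must keep track of what it has used. One bit per sample suffices. With $b\ll n$ bits it can finish one block of $b$ samples at a time, which takes about $(n/b)\ln b$ passes, where a pass means $n/m$ epochs. It could also compress its records, choose adaptively what to watch, forget and collect again, or keep only statistical evidence.

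In this paper we determine the best that any such strategy can do, including the leading constant. Bounded memory adds $\pi^2n/(6S)$ passes to the occupancy time. A fixed schedule that opens samples at constant speed attains this value. The main work is the matching lower bound, which holds even if memory is unlimited inside each epoch.

## 2 Related Work

Without a memory limit, the sampling dynamics of SRS are those of coupon collecting with group drawings. Stadje [4] gave the exact distributions used in [1]. The occupancy time concentrates around $\ln n/\ln\frac{n}{n-m}$, and its asymptotics are studied in [5, 6].

For $m=1$ our setting is the random-query model of Raz and Zhan [7]. They proved that a zero-error coupon collector with time $T$ and space $S$ needs $T(S+\log n)=\Omega(n^2)$. Dinur [8] proved quadratic time–space bounds, up to logarithmic factors, for computing parity and majority with bounded error. Garg, Sundaresan and Velusamy [9] recently developed an information-complexity method for this model. To our knowledge, no leading constant was known, even for $m=1$ and zero error.

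Our proof borrows three ideas. Labeling a state by the samples it certifies comes from [7]. Differentiating mutual information along a family of channels is the method behind Poisson-channel identities and area theorems [10, 11]. Lemma 2 uses a second-moment calculation for planted sets, as in [12]. The new ingredient is the potential (5) and the sharp bound on its growth.

## 3 Soft Random Sampling with Bounded Memory

The training set consists of values $z_1,\dots,z_n\in[0,1]$. In each epoch SRS independently draws a uniform $m$-subset of $[n]$ and presents its pairs $(i,z_i)$ in random order. Write

$$
p=\frac mn,\qquad \gamma=-\ln(1-p),\qquad \zeta=\frac{\pi^2}{6}.
$$

All logarithms and entropies are natural, and $h$ is the binary entropy function.

A *learner with memory $S$* has at most $e^S$ states, so $b$ bits correspond to $S=b\ln2$. It starts in a fixed state and updates the state after each presented pair. The update rule may be randomized and may depend on time. The output is computed from the final state. Our lower bounds use the memory limit only at the ends of epochs, so they allow any optimizer and any number of passes over the current subset.

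Algorithm 1 is the learner that will turn out to be optimal. Given a speed $v$, it *opens* sample $i$ after $k_i=\lceil i/(v\gamma)\rceil$ epochs. The sample is then *pending* until it is next presented. After $j$ steps of epoch $k+1$, an opened sample is pending with probability

$$
r_i=(1-p)^{k-k_i}(1-j/n).
$$

At that time we give a pending set $P$ the code length

$$
c(P)=\sum_{i\in P}\ln\frac1{r_i}+\sum_{i\text{ opened},\ i\notin P}\ln\frac1{1-r_i}. \tag{1}
$$

Since $\sum_Pe^{-c(P)}=1$, at most $e^{S'}$ sets have $c(P)\le S'$.

> **Algorithm 1** Using every sample once, with speed $v$ and budget $S'$
>
> 1. Set $P\leftarrow\emptyset$ and $\Sigma\leftarrow0$.
> 2. For $k=0,\dots,K-1$:
>    - Add to $P$ every $i$ with $k_i=k$.
>    - For each pair $(i,z_i)$ of epoch $k+1$: if $i\in P$, remove it and add $z_i$ to $\Sigma$. Abort whenever $c(P)>S'$.
> 3. If all samples have been opened and $P=\emptyset$, declare full coverage and output $\Sigma/n$.

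## 4 Sampling Dynamics

A memory limit changes the two questions of [1] as follows.

**Coverage.** How many samples can a learner know that it has seen?

**Occupancy.** How many epochs does it need to know that it has seen them all?

### 4.1 Coverage

A state *certifies* sample $i$ if $i$ was presented on every run leading to that state. The certified set is a function of the state, so its entropy is at most $S$. It may lose samples freely, but it can gain only samples that were just presented.

The next theorem bounds the growth of any such set, and tolerates violations of the last rule. A *$\rho$-subset* of $[n]$ contains each element independently with probability $\rho$. One $\rho$-subset will stand for a group of SRS epochs.

**Theorem 1.** *For every $\varepsilon>0$ there are $\rho_0>0$ and $C\ge1$ with the following property. Let $\rho\le\rho_0$, and let $X_0=\emptyset,X_1,\dots,X_N$ be random subsets of $[n]$ with $H(X_k)\le S$. For each $k$, let $V_k$ be a $\rho$-subset independent of $X_{k-1}$. Then*

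$$
(\zeta-\varepsilon)\,\mathbb E|X_N|\le (N\rho+C)\,S+C\sum_{k=1}^N\mathbb E\big|X_k\setminus(X_{k-1}\cup V_k)\big|. \tag{2}
$$

*Remark.* The constants do not depend on $n$, $N$ or $S$. For certified sets the last sum vanishes, so in the long run a learner gains at most about $S/\zeta$ samples per pass. Algorithm 1 has this rate. It opens about $v$ samples per pass, and the entropy of its pending set is about

$$
v\int_0^\infty h(e^{-a})\,da=v\int_0^1\frac{h(r)}r\,dr=v\zeta. \tag{3}
$$

The proof of Theorem 1 is in Appendix A.1.

### 4.2 Occupancy

From now on $n\to\infty$, and we assume (A1) $m/n\to0$ and (A2) $S/\ln n\to\infty$. Define

$$
K^*=\frac nm\Big(\ln n+\zeta\,\frac nS\Big). \tag{4}
$$

A learner is *sound* if it never declares full coverage on a run that has omitted a sample.

**Theorem 2.** *Assume A1 and A2, and fix $\varepsilon\in(0,1)$.*

1. *If $K\le(1-\varepsilon)K^*$, every sound learner with memory $S$ declares full coverage after $K$ epochs with probability $o(1)$.*
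2. *If $K\ge(1+\varepsilon)K^*$, some sound learner with memory $S$ does so with probability $1-o(1)$.*

Table 1 lists the resulting regimes. The unlimited-memory occupancy time is attainable to first order exactly when $S\gg n/\ln n$.

| Memory | Passes needed, to first order |
|---|---|
| $S\gg n/\ln n$ | $\ln n$ |
| $S=cn/\ln n$ | $\big(1+\frac{\pi^2}{6c}\big)\ln n$ |
| $\ln n\ll S\ll n/\ln n$ | $\frac{\pi^2n}{6S}$ |

*Table 1: Occupancy under a memory limit.*

*Remark.* For $m=1$, the optimal time in the problem of [7] is

$$
(1+o(1))\Big(n\ln n+\frac{\pi^2n^2}{6S}\Big).
$$

The same formula holds for computing parity with zero error. A zero-error program cannot answer before seeing every bit, and Algorithm 1 computes the sum.

## 5 Convergence

Training does not require a certificate, so a learner that may make mistakes might hope to be faster. Consider the simplest strongly convex empirical risk,

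$$
\mathcal L(w)=\frac1n\sum_{i=1}^n(w-z_i)^2 .
$$

Its minimizer is the mean $w^*=\frac1n\sum_i z_i$, and $\mathcal L(w)-\mathcal L(w^*)=(w-w^*)^2$.

**Theorem 3.** *Assume A1 and A2, and fix $\varepsilon\in(0,1)$ and $\kappa>0$.*

1. *Let the $z_i$ be independent and uniform on $[0,1]$, and let $\Delta_n\to0$ be positive. If $K\le(1-\varepsilon)K^*$, the output $w_K$ of every learner with memory $S$ satisfies*
$$
\mathbb P\big(\mathcal L(w_K)-\mathcal L(w^*)\le\Delta_n^2/n^2\big)=o(1).
$$
2. *If $K\ge(1+\varepsilon)K^*$, some learner with memory $S$ satisfies, on every data set,*
$$
\mathbb P\big(\mathcal L(w_K)-\mathcal L(w^*)\le n^{-\kappa}\big)=1-o(1).
$$

*Remark.* An error of order $1/n$ in $w$ is the effect of one sample. Before $K^*$, no learner gets below this scale with constant probability. Just after $K^*$, any inverse-polynomial accuracy is available. Theorems 2 and 3 are proved together in Appendices A.2 and A.3.

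## 6 Discussion

The optimal schedule is fixed in advance and opens samples without regard to what has been collected. Adaptivity, forgetting and approximate records therefore give no first-order gain. Unlimited working space inside an epoch gives none either.

The memory $S$ counts the whole state, including the model. The extra term in (4) is thus negligible for a model with more bits than there are samples. We also assume that the learner can neither control nor replay the sampler. A learner that controls it can simply cycle through a partition of the data.

Three cases are not settled here. The first is the exact constant when $m/n$ stays bounded away from zero. The second is an error in $w$ of order $1/n$ or larger. The third is bounded-error computation on binary data, because our proof uses the fact that an unseen value is unlikely to be guessed.

## 7 Conclusion

We determined the occupancy time of SRS for a learner with bounded memory. The limit costs $\pi^2n/(6S)$ additional passes, and the transition is sharp. The same threshold applies to certifying coverage and to recovering the full-data least-squares solution with high accuracy.

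## A Appendix

### A.1 Proof of Theorem 1

**The potential.** Fix a small $\eta\in(0,1/4]$ and put $B=2\ln(1/\eta)$. Constants written $C_\eta$ depend only on $\eta$.

For a random set $X$, let $x_i=\eta$ if $i\in X$ and $x_i=1$ otherwise. Given $X$, let $Y^u=Y^u(X)\in\{0,1\}^n$ have independent coordinates with means $ux_i$. Define

$$
\Phi(X)=\int_\eta^{1-\eta}\mathrm{KL}\big(\mathrm{law}(Y^u)\,\big\|\,\mathrm{Ber}(u)^{\otimes n}\big)\,\frac{du}u. \tag{5}
$$

This measures how visible $X$ is as a hole in random noise. It depends only on the law of $X$, and $\Phi(\emptyset)=0$.

Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The divergence in (5) equals $\mathbb E|X|\,\mathrm{kl}(\eta u\|u)-I(X;Y^u)$. Hence

$$
\Phi(X)\ge\zeta_\eta\,\mathbb E|X|-B\,H(X),\qquad \zeta_\eta=\int_\eta^{1-\eta}\mathrm{kl}(\eta u\|u)\frac{du}u. \tag{6}
$$

Since $\mathrm{kl}(\eta u\|u)\le-\ln(1-u)$, dominated convergence gives

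$$
\lim_{\eta\to0}\zeta_\eta=\int_0^1\frac{-\ln(1-u)}u\,du=\zeta .
$$

Let $Y^u_{-i}$ be $Y^u$ without coordinate $i$, and put

$$
\mu_i=\mathbb E[x_i\mid Y^u_{-i}]\in[\eta,1],\qquad g(\mu)=g_u(\mu)=\ln\frac{1-u\mu}{\mu(1-u)}.
$$

Then $\mathbb P(Y^u_i=1\mid Y^u_{-i})=u\mu_i$. For $u\le1-\eta$ and $\mu\in[\eta,1]$ we have $0\le\ln(1/\mu)\le g(\mu)\le B$.

We use one differentiation rule. Suppose that, given some random variable, the bits $Y_i$ are independent with means $t_i$ that depend smoothly on a parameter. Differentiating their product law gives

$$
\dot H(Y)=\sum_i\mathbb E\Big[\dot t_i\,\ln\frac{\mathbb P(Y_i=0\mid Y_{-i})}{\mathbb P(Y_i=1\mid Y_{-i})}\Big]. \tag{7}
$$

Let $D$ be a random set disjoint from $X$. Form $X^\alpha$ by adding each element of $D$ to $X$ independently with probability $\alpha$. Given $(X,D)$, a coordinate $i\in D$ of $Y^u(X^\alpha)$ has mean $u(1-(1-\eta)\alpha)$. Applying (7) and differentiating the cross-entropy with $\mathrm{Ber}(u)^{\otimes n}$ gives

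$$
\frac d{d\alpha}\Phi(X^\alpha)=(1-\eta)\int_\eta^{1-\eta}\sum_i\mathbb E\big[\mathbf 1_{i\in D}\,g(\mu_i)\big]\,du, \tag{8}
$$

where $\mu_i$ is computed for $X^\alpha$. In particular,

$$
0\le\Phi(X\cup D)-\Phi(X)\le B\,\mathbb E|D|. \tag{9}
$$

The first lemma bounds the total gain available from all samples outside $X$.

**Lemma 1.** *Let $\delta=\max\{8/B,\,4B\sqrt\eta\}$, which tends to $0$ with $\eta$. If $\delta<1$, every random set $X$ satisfies*

$$
(1-\eta)\int_\eta^{1-\eta}\sum_i\mathbb E\big[\mathbf 1_{i\notin X}\,g(\mu_i)\big]\,du\le\frac{I(X;Y^{1-\eta})}{1-\delta}.
$$

*Proof.* We have $\mathbb P(i\in X\mid Y^u_{-i})=(1-\mu_i)/(1-\eta)$. The left side is therefore $\int\sum_i\mathbb E[(\mu_i-\eta)g(\mu_i)]\,du$.

Apply (7), with parameter $u$, to $H(Y^u)$ and to $H(Y^u\mid X)$. Since $\mathbb E\mu_i=\mathbb Ex_i$ and $g(1)=0$,

$$
\frac d{du}I(X;Y^u)=\sum_i\mathbb E\big[\mu_ig(\mu_i)-x_ig(x_i)\big]=\sum_i\mathbb E\big[(\mu_i-\eta)g(\mu_i)-d(\mu_i)\big],
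$$

where

$$
d(\mu)=\eta\Big(\frac{1-\mu}{1-\eta}\,g(\eta)-g(\mu)\Big).
$$

It suffices to show $d(\mu)\le\delta(\mu-\eta)g(\mu)$ and integrate in $u$.

Suppose $\mu\le\sqrt\eta$. On $[\eta,\mu]$ we have $|g'(t)|=1/(t(1-ut))\le2/\eta$. Thus $d(\mu)\le\eta(g(\eta)-g(\mu))\le2(\mu-\eta)$. Also $g(\mu)\ge B/4$, so the claim holds with constant $8/B$.

Suppose $\mu\ge\sqrt\eta$. Then $d(\mu)\le2\eta B(1-\mu)$, while $\mu-\eta\ge\sqrt\eta/2$ and $g(\mu)\ge1-\mu$. The claim holds with constant $4B\sqrt\eta$. ∎

A learner may inspect a whole subset before deciding what to keep. Its decisions about other samples could then reveal whether sample $i$ was present. The next lemma shows that the noise in $Y^u$ hides this information.

**Lemma 2.** *Let $V$ be a $\rho$-subset independent of $X$, and put $a_i=\mathbf 1_{i\in V}$. Let $D\subseteq V\setminus X$ be any random set. For $u\le1-\eta$, $\alpha\in[0,1]$ and $Y^u=Y^u(X^\alpha)$,*

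$$
\sum_iI(a_i;Y^u_{-i}\mid X)\le C_\eta\,\rho\,\mathbb E|D|.
$$

*Proof.* Condition on $X$ throughout. Let $\omega=\sqrt{1-\eta}$, and let $J$ be an independent $\omega$-subset. We can generate $Y^u$ from $Y^\omega$ by zeroing the coordinates outside $J$ and then keeping each remaining one with probability $u/\omega^2$. Data processing and the independence of the $a_i$ give

$$
(1-\omega)\sum_iI(a_i;Y^u_{-i})\le\mathbb E_J\sum_{i\notin J}I(a_i;Y^\omega_J)\le\mathbb E_J\,I(a_{J^c};Y^\omega_J). \tag{10}
$$

Fix $J$, and let $R$ be the law of $Y^\omega_J(X)$. The last mutual information is at most the average over $a_{J^c}$ of $\mathrm{KL}(\mathrm{law}(Y^\omega_J\mid a_{J^c})\,\|\,R)$.

Condition on $a_{J^c}$ and put $A=(X^\alpha\setminus X)\cap J$. This set lies in $V\cap J$, which is still a $\rho$-subset of $J$. Given $A$, the vector $Y^\omega_J$ has a product density $\Lambda_A$ with respect to $R$, and

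$$
\mathbb E_R[\Lambda_A\Lambda_{A'}]=(1+\chi)^{|A\cap A'|},\qquad \chi=\frac{\omega(1-\eta)^2}{1-\omega}.
$$

Let $A'$ be an independent copy of $A$. It lies in an independent $\rho$-subset of $J$. By Jensen's inequality, the divergence satisfies

$$
\mathbb E_A\,\mathbb E_{Y\mid A}\ln\mathbb E_{A'}\Lambda_{A'}(Y)\le\mathbb E_A\ln\mathbb E_{A'}(1+\chi)^{|A\cap A'|}\le\mathbb E|A|\,\ln(1+\rho\chi).
$$

Since $|A|\le|D|$, averaging and using (10) proves the lemma. ∎

**One step.** We need the following case of the variational formula for divergence. If $a\sim\mathrm{Ber}(\rho)$ and $f=f(Z)$, then

$$
\mathbb E[af]\le I(a;Z)+\mathbb E\ln\big(1+\rho(e^f-1)\big). \tag{11}
$$

Write $X=X_{k-1}$, $X'=X_k$ and $V=V_k$. Split the new elements into

$$
D=(X'\cap V)\setminus X,\qquad F=X'\setminus(X\cup V).
$$

We first bound $\mathbb E|D|$. Independence gives $\sum_iI(a_i;X,X')\le I(V;X'\mid X)\le S$. Apply (11) with $f=\ln(1/\rho)\mathbf 1_{i\in X'\setminus X}$ and sum over $i$:

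$$
\ln(1/\rho)\,\mathbb E|D|\le S+(\mathbb E|D|+\mathbb E|F|)\ln2 .
$$

For $\rho\le1/4$ this yields

$$
\mathbb E|D|\le\frac{2(S+\mathbb E|F|)}{\ln(1/\rho)}. \tag{12}
$$

Next we bound (8), using $\mathbf 1_{i\in D}\le a_i\mathbf 1_{i\notin X}$. Apply (11) with $Z=(X,Y^u_{-i})$ and $f=(\eta/B)\mathbf 1_{i\notin X}g(\mu_i)$. Here $0\le f\le\eta$, so $e^f-1\le(1+\eta)f$. Summing over $i$ and using Lemma 2,

$$
\sum_i\mathbb E[\mathbf 1_{i\in D}\,g(\mu_i)]\le(1+\eta)\rho\sum_i\mathbb E[\mathbf 1_{i\notin X}\,g(\mu_i)]+C_\eta\rho\,\mathbb E|D|.
$$

Replacing $\mathbf 1_{i\notin X}$ by $\mathbf 1_{i\notin X^\alpha}$ changes the sum on the right by at most $B\,\mathbb E|D|$. We then apply Lemma 1 to $X^\alpha$, together with

$$
I(X^\alpha;Y^{1-\eta})\le H(X)+I(X^\alpha;Y^{1-\eta}\mid X)\le S+B\,\mathbb E|D|.
$$

The last step uses $Y^{1-\eta}(X)$ as a reference law, from which each added element contributes divergence at most $B$. Integrating (8) over $\alpha$ gives

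$$
\Phi(X\cup D)-\Phi(X)\le\frac{1+\eta}{1-\delta}\,\rho S+C_\eta\rho\,\mathbb E|D|.
$$

Because $X'\subseteq X\cup D\cup F$, inequalities (9) and (12) now imply

$$
\Phi(X')-\Phi(X)\le\Big(\frac{1+\eta}{1-\delta}+\frac{C_\eta}{\ln(1/\rho)}\Big)\rho S+C_\eta\,\mathbb E|F|.
$$

Sum over $k$, apply (6) to $X_N$, and divide by the bracket. Choosing first $\eta$ and then $\rho_0$ small enough gives (2). ∎

### A.2 Proof of the lower bounds in Theorems 2 and 3

**From certificates to likelihood ratios.** Consider a chain $M_0,\dots,M_N$ with at most $e^S$ states, where $S\ge1$ and $M_0$ is fixed. Each $M_k$ is a randomized function of $(M_{k-1},V_k)$, and the $V_k$ are independent $\rho$-subsets. Let $\mathbb P^{-i}$ be the law of the chain when $i$ is deleted from every $V_k$. This is the same as conditioning on $i\notin\bigcup_kV_k$. Put

$$
\ell_i=\mathbb P^{-i}(M_N)/\mathbb P(M_N),
$$

so that $\mathbb E\ell_i=1$. A small $\ell_i$ is strong evidence that $i$ was presented.

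**Lemma 3.** *Let $\varepsilon\le1/4$, take $\rho_0$ and $C$ from Theorem 1, and let $\rho\le\rho_0$. There is $\theta_0=\theta_0(\varepsilon,N)\in(0,1/4]$ such that*

$$
\mathbb E\,\#\{i:\ell_i<\theta_0\}\le\frac{(N\rho+C)S}{\zeta-2\varepsilon}. \tag{13}
$$

*Moreover, $Q=\sum_i(1-\sqrt{\ell_i})^2$ satisfies $\mathbb EQ^2=O(S^2)$, with a constant depending only on $N$ and $\rho$.*

*Proof.* Let $\beta=\varepsilon/(CN)$ and

$$
X_k=\{i:\mathbb P^{-i}(M_k)<\beta^k\,\mathbb P(M_k)\}.
$$

Then $X_0=\emptyset$, and $X_k$ is a function of $M_k$. Given $i\notin V_k$, step $k$ has the same transition law under both measures. Therefore

$$
\mathbb P(i\notin X_{k-1},\ i\notin V_k,\ i\in X_k)\le\beta^{-(k-1)}\,\mathbb P^{-i}(i\in X_k)\le\beta\,\mathbb P(i\in X_k).
$$

Let $x=\max_{k\le N}\mathbb E|X_k|$. Theorem 1, applied up to the maximizing time, gives $(\zeta-\varepsilon)x\le(N\rho+C)S+\varepsilon x$. This proves (13) with $\theta_0=\beta^N$.

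The indicators of the events $i\notin\bigcup_kV_k$ are independent with mean $r=(1-\rho)^N$. Given $M_N$, their means are $r\ell_i$, and their joint law has density at most $1/\mathbb P(M_N)$ with respect to the prior. Divergence from a product law is at least the sum of the marginal divergences, so

$$
\ln\frac1{\mathbb P(M_N)}\ge\sum_i\mathrm{kl}(r\ell_i\|r)\ge rQ.
$$

The second step is the bound $\mathrm{KL}(\nu\|\nu')\ge\sum_y(\sqrt{\nu(y)}-\sqrt{\nu'(y)})^2$. The left side exceeds $S+t$ with probability at most $e^{-t}$, which gives the moment bound. ∎

**Two phases.** Extra epochs can only help, since the learner may ignore them. We give it a first phase of at least $(1-\varepsilon)\zeta n/(pS)$ epochs, followed by a second phase of

$$
K_2=\lceil(1-\varepsilon/2)\ln n/p\rceil
$$

epochs. If $S\ge n/\sqrt{\ln n}$, then $K_2\ge(1-\varepsilon)K^*$ for large $n$ and we omit the first phase. When analyzing the first phase we may therefore assume $S=o(n)$.

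Fix the data $z$. All estimates for the first phase are uniform in $z$. Choose a constant $\varepsilon'$ much smaller than $\varepsilon$. Take $\rho\le\min\{\rho_0(\varepsilon'),1/4\}$ and $N\ge C(\varepsilon')/(\varepsilon'\rho)$. These are constants independent of $n$.

Group the first phase into *rounds* of $k_0=\lfloor(1-\varepsilon')\rho/p\rfloor$ epochs. Each round can be simulated from a $\rho$-subset $V$ as follows. If $|V|<k_0m$, abort. Otherwise draw $k_0$ SRS epochs and relabel their distinct indices by a uniformly random injection into $V$.

By symmetry, the simulated round has the correct law given that it does not abort. There are $O(n)$ rounds, and each aborts with probability $e^{-\Omega(n)}$. We count an abort as a failure. This changes the success probability by $o(1)$, and the extra abort state increases $S$ by $o(1)$.

Group the rounds into $W$ *windows* of $N$ rounds, with $W$ minimal. By A1,

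$$
W=(1+o(1))\frac{(1-\varepsilon)\zeta n}{(1-\varepsilon')N\rho S}.
$$

Let $\Pi$ be the sequence of states at the ends of the windows. Let $\ell_{ij}$ be the ratio of Lemma 3 for window $j$, given its starting state. Then

$$
L_i=\prod_{j=1}^W\ell_{ij}=\frac{\mathbb P^{-i}(\Pi)}{\mathbb P(\Pi)}.
$$

**Many samples remain unaccounted for.** We claim that, for any positive sequence $\theta_n\to0$, the set $G=\{i:L_i\ge\theta_n\}$ satisfies

$$
\mathbb P(|G|\ge\varepsilon n/4)=1-o(1). \tag{14}
$$

If the first phase is omitted, then $L_i=1$ and the claim is trivial.

Let $T_j=\#\{i:\ell_{ij}<\theta_0\}$. By (13), the conditional means of the $T_j$ given the past sum to at most

$$
(1+o(1))\frac{(1-\varepsilon)(1+\varepsilon')\zeta}{(1-\varepsilon')(\zeta-2\varepsilon')}\,n\le(1-\varepsilon/2)n .
$$

Since $\theta_0\le1/4$, we have $T_j\le4\sum_i(1-\sqrt{\ell_{ij}})^2$. By Lemma 3, the martingale formed by centering the $T_j$ has variance $O(WS^2)=O(nS)=o(n^2)$. Hence, with probability $1-o(1)$, at least $\varepsilon n/3$ samples have $\ell_{ij}\ge\theta_0$ in every window.

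For $\ell\ge\theta_0$ we have $\ln\ell\ge2(\sqrt\ell-1)-C'(1-\sqrt\ell)^2$, where $C'$ depends only on $\theta_0$. Each of these samples therefore satisfies $-\ln L_i\le Z_i$, where

$$
Z_i=2\Big|\sum_j(\sqrt{\ell_{ij}}-1)\Big|+C'\sum_j(1-\sqrt{\ell_{ij}})^2 .
$$

Put $e_i=\mathbb E\sum_j(1-\sqrt{\ell_{ij}})^2$. Lemma 3 gives $\sum_ie_i=O(WS)=O(n)$.

Each $\ell_{ij}$ has conditional mean $1$, so $\sqrt{\ell_{ij}}-1$ and $-\frac12(1-\sqrt{\ell_{ij}})^2$ have the same conditional mean. The first sum in $Z_i$ is thus a martingale of variance at most $e_i$, minus a nonnegative term of mean $e_i/2$. Consequently

$$
\sum_i\mathbb EZ_i\le\sum_i\big(2\sqrt{e_i}+(C'+1)e_i\big)=O(n).
$$

By Markov's inequality, the expected number of samples with $Z_i>\ln(1/\theta_n)$ is $o(n)$. This proves (14).

**The second phase.** Let $U$ be the set of samples that are not presented in the second phase. It is independent of $(z,\Pi)$. Each sample lies in $U$ with probability

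$$
q=(1-p)^{K_2}=n^{-1+\varepsilon/2+o(1)},
$$

and each pair lies in $U$ with probability at most $q^2$. By (14) and Chebyshev's inequality,

$$
\mathbb P(|G\cap U|\ge\varepsilon qn/8)=1-o(1). \tag{15}
$$

Extend $\mathbb P^{-i}$ to the second phase by conditioning on $i\in U$. For Theorem 3, also average over the uniform data. Let $\mathcal A$ be the success event. Changing measure on $\Pi$ gives

$$
\mathbb P(\mathcal A,\ i\in G\cap U)\le\frac q{\theta_n}\,\mathbb P^{-i}(\mathcal A).
$$

Sum over $i$ and use (15):

$$
\mathbb P(\mathcal A)\le o(1)+\frac8{\varepsilon\theta_n}\cdot\frac1n\sum_i\mathbb P^{-i}(\mathcal A).
$$

Under $\mathbb P^{-i}$, sample $i$ is never presented. For Theorem 2, soundness gives $\mathbb P^{-i}(\mathcal A)=0$.

For Theorem 3, the value $z_i$ is independent of the output and of the other data under $\mathbb P^{-i}$. Success confines it to an interval of length $2\Delta_n$, so $\mathbb P^{-i}(\mathcal A)\le2\Delta_n$. Taking $\theta_n=\sqrt{\Delta_n}$ completes the proof. ∎

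### A.3 Proof of the upper bounds in Theorems 2 and 3

Let $\varepsilon'=\varepsilon/4$. Run Algorithm 1 with

$$
v=(1-\varepsilon')S/\zeta,\qquad S'=(1-\varepsilon'/2)S
$$

for $k_n+\lceil(1+\varepsilon')\ln n/\gamma\rceil$ epochs, and ignore any later epochs. Since $\gamma\ge p$, this is at most $(1+\varepsilon)K^*$ epochs for large $n$.

Round each $z_i$ to a multiple of $n^{-\kappa}$ before adding it. The sum then takes $O(\ln n)$ nats, so by A2 the whole state fits in memory $S$. The algorithm is sound. When it declares full coverage, it has added every sample exactly once, and its excess risk is at most $n^{-\kappa}$.

Consider the process without the abort rule. At the end, some sample is pending with probability at most $n\cdot n^{-1-\varepsilon'}=o(1)$. It remains to show that $c(P)\le S'$ throughout, with probability $1-o(1)$.

**Mean code length.** Fix step $j$ of epoch $k+1$ and put $\tau=k\gamma-\ln(1-j/n)$. An opened sample has $r_i=e^{-(\tau-k_i\gamma)}$, and

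$$
\tau-i/v-\gamma\le\tau-k_i\gamma\le\tau-i/v .
$$

Let $\varphi\ge0$ be a unimodal function on $\mathbb R$. The function $a\mapsto\sup_{[a-\gamma,a]}\varphi$ is unimodal and has integral $\int\varphi+\gamma\sup\varphi$. Comparing its sum over a grid of spacing $1/v$ with its integral gives

$$
\sum_{i\text{ opened}}\varphi(\tau-k_i\gamma)\le v\int\varphi+(v\gamma+1)\sup\varphi. \tag{16}
$$

Take $\varphi(a)=h(e^{-a})$ for $a\ge0$, and zero otherwise. By (3) and A1,

$$
\mathbb E\,c(P)=\sum_{i\text{ opened}}h(r_i)\le(1-\varepsilon')S+o(S).
$$

Taking $\varphi(a)=e^{-a/4}\mathbf 1_{a\ge0}$ instead gives $\sum_ir_i^{1/4}=O(S)$.

**Concentration.** Generate each epoch from a uniform permutation of $[n]$, presenting the samples of ranks $1,\dots,m$. We use three facts from [13]:

- The ranks in a uniform permutation are negatively associated.
- A union of independent negatively associated families is negatively associated.
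- Increasing functions of disjoint subfamilies of such a family are negatively associated.

The indicator that $i$ is pending is an increasing function of the ranks of $i$. These indicators are therefore negatively associated.

The first sum in (1) is increasing in the indicators, and the second is decreasing. For either sum $\Xi$ and $0\le t\le1/2$, the moment generating function is thus at most its value under independence. With $y_i=r_i$ for the first sum and $y_i=1-r_i$ for the second,

$$
\ln\mathbb Ee^{t\Xi}\le\sum_iy_i(y_i^{-t}-1)\le t\,\mathbb E\Xi+\frac{t^2}2\sum_i\sqrt{y_i}\,\ln^2\frac1{y_i}\le t\,\mathbb E\Xi+O(t^2S).
$$

Terms with $y_i=0$ are omitted. The last step uses $\sqrt y\ln^2(1/y)=O(r^{1/4})$ for $y\in\{r,1-r\}$.

Choosing $t$ to be a small multiple of $\varepsilon'$ shows that each sum exceeds its mean by $\varepsilon'S/8$ with probability $e^{-\Omega(S)}$. Hence $\mathbb P(c(P)>S')\le e^{-\Omega(S)}$ at each step. There are $O(n^2)$ steps, and $S/\ln n\to\infty$. A union bound shows that the algorithm aborts with probability $o(1)$. ∎
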